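# ON THE VOLUMES OF SUBDIFFERENTIALS OF CONVEX VECTOR FUNCTIONS AND THE UNDECIDABILITY OF MIXED VOLUME INEQUALITIES IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of the scalarized subdifferential of a convex vector function from $R^n$ to $R^m$ is a form of degree $n$ in the weights. For the coordinatewise order, these forms are the volume polynomials of $m$ compact convex sets. For every $n\ge3$ and every sufficiently large fixed $m$, we prove that no algorithm decides whether an integer form is a volume polynomial. We also prove that no algorithm decides whether a homogeneous polynomial inequality between mixed volumes is valid, even for lattice polytopes. Both problems are decidable for $n=2$. Finally, for $n\ge3$ and a suitable non-lattice cone, we give a linear volume inequality that holds for piecewise linear convex functions and fails for general ones.

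2020 *Mathematics Subject Classification.* 52A39, 49J52, 52A41, 03D35.

*Key words and phrases.* Convex vector function, subdifferential, directional derivative, mixed volume, volume polynomial, undecidability.

## 1. INTRODUCTION

Let $R^m$ be ordered by a closed convex pointed cone $C$ with dual cone $C'$. Tan and Tinh [1] showed that the directional derivative of a convex vector function $f$ at an interior point $x$ of its domain is the support map of $\partial f(x)$. They also identified $\partial f(x)$ with the domain of the conjugate map of this derivative.

Each weight $\xi\in C'$ gives a compact convex set $\xi\partial f(x)\subseteq R^n$. This set depends additively on $\xi$, so its volume is a form of degree $n$ in $\xi$. The subdifferential of a scalar function can have any nonnegative volume. For vector functions, two questions arise.

- **(Q1)** Which forms occur?
- **(Q2)** Which polynomial inequalities hold between their coefficients?

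When $C=R^m_+$, the coefficients are, up to multinomial factors, the mixed volumes of $m$ arbitrary compact convex sets. The questions then become the classical problem of Heine and Shephard. Earlier results are of three kinds:

- (i) completeness of the classical inequalities for three sets in the plane [4] and for two sets in any dimension [5], and their incompleteness in general [5];
- (ii) general necessary conditions, such as the Lorentzian property [6];
- (iii) further inequalities for mixed areas, and semialgebraicity of the closure of the set of mixed area vectors [7], with a lattice version in [8].

We shall prove that for $n\ge3$ neither question has an algorithmic answer, already for $C=R^m_+$ and one fixed $m$ depending on $n$ (Theorems 4.3 and 4.6). Along integer polynomial curves, (Q1) defines exactly the complements of recursively enumerable sets. The valid inequalities in (Q2) cannot even be enumerated.

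Although these statements concern the orthant, their proofs rest on non-lattice orders. We construct a sublinear vector function $p$ which is determined, up to the natural symmetries, by its volume polynomial, and this polynomial has rational coefficients. A section of the cone $\{\xi:\xi p\text{ is convex}\}$ consists of the polynomials of bounded degree that are nonnegative on $\mathbb N^r$. Hilbert's tenth problem then applies.

Our model for Theorem 4.6 is the theorem of Hatami and Norine on homomorphism densities [10], from which we take the idea of penalizing the distance to a forced configuration. The function $p$ is an analogue of a finitely forcible graphon [11]. The rationality argument follows the method of [12] for integrals of refinable functions. The recent preprint [9] is also devoted to the Heine–Shephard problem. We use nothing from it and have not been able to consult it in full. We claim no priority for the planar Proposition 2.4 or for the non-semialgebraicity in Corollary 4.4.

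Section 2 defines volume polynomials and treats the plane. Section 3 constructs $p$, and Section 4 proves the two undecidability theorems. Section 5 shows that, for a non-lattice cone, even linear inequalities need not pass from polytopes to general convex sets.

## 2. VOLUME POLYNOMIALS

We write $\mathbb N=\{0,1,\dots\}$. A *body* is a nonempty compact convex subset of $R^n$, possibly with empty interior. Its support function is $h_K$, and $B$ is the unit ball. By $d(K,L)$ we mean the least Hausdorff distance between $K$ and a translate of $L$.

We use the standard properties of the mixed volume $V$ from [3, Chapter 5]. It is symmetric, multilinear, nonnegative, monotone and translation invariant, and $V(K,\dots,K)=\operatorname{vol}K$. A common linear map $G$ multiplies it by $|\det G|$. It extends multilinearly to differences of support functions. Monotonicity gives

$$|V(K,K_2,\dots,K_n)-V(L,K_2,\dots,K_n)|\le \operatorname{vol}(B)\,d(K,L)\prod_{i\ge2}\operatorname{diam}K_i. \tag{1}$$

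For zonoids $K_i=\int[0,a_i(t)]\,d\nu_i(t)$, one has

$$n!\,V(K_1,\dots,K_n)=\int|\det(a_1(t_1),\dots,a_n(t_n))|\,d\nu_1(t_1)\cdots d\nu_n(t_n). \tag{2}$$

Suppose that a linear map $\pi:R^n\to R^k$ satisfies $|\det(x_1,\dots,x_k,v_{k+1},\dots,v_n)|=|\det(\pi x_1,\dots,\pi x_k)|$ for all $x_1,\dots,x_k$. If $V_k$ denotes the mixed volume in $R^k$, then

$$n!\,V(K_1,\dots,K_k,[0,v_{k+1}],\dots,[0,v_n])=k!\,V_k(\pi K_1,\dots,\pi K_k). \tag{3}$$

Call $p:R^n\to R^m$ *sublinear* if it is positively homogeneous and $\xi p$ is convex for every $\xi\in C'$. Let $f$ be convex with respect to $C$, and let $x$ be interior to its domain. Then $p=f'(x;\cdot)$ is sublinear, and $\xi p$ is the support function of $\xi\partial f(x)$ for $\xi\in C'$. See [1, Propositions 4.3–4.5] and [2, Theorem 4.6]. Conversely, a sublinear function is its own directional derivative at $0$. Since $C'-C'=R^m$, the following definition makes sense.

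**Definition 2.1.** The *volume polynomial* of a sublinear function $p$ is
$$P(\xi)=V(\xi p,\dots,\xi p),\qquad \xi\in R^m.$$
The set of these polynomials is denoted by $\mathcal V(n,C)$, and by $\mathcal V(n,m)$ when $C=R^m_+$.

Thus $P(\xi)=\operatorname{vol}(\xi\partial f(x))$ on $C'$ when $p=f'(x;\cdot)$. The set $\mathcal V(n,m)$ consists of the polynomials $\operatorname{vol}(\xi_1K_1+\dots+\xi_mK_m)$, and it is stable under multiplication by positive numbers.

Two facts about mixed areas will be used.

**Lemma 2.2** [7]. *Any four planar bodies satisfy*
$$V_2(T,A_2)V_2(A_1,A_3)\le V_2(T,A_1)V_2(A_2,A_3)+V_2(T,A_3)V_2(A_1,A_2).$$

**Lemma 2.3.** *Let $X,Y$ be planar bodies of diameter at most $\rho$. Suppose that $V_2(X,X)$, $V_2(X,Y)$ and $V_2(Y,Y)$ lie within $\delta$ of a number $a>0$, where $0\le\delta\le a/4$. Then $d(X,Y)\le c\sqrt\delta$, with $c$ depending only on $a$ and $\rho$.*

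*Proof.* We may assume $0\in Y$. Choose $t_1$ largest and $t_2$ smallest such that
$$t_1Y+x_1\subseteq X\subseteq t_2Y+x_2$$
for some $x_1,x_2$. Bonnesen's inequality (see [14, Section 4]) states that
$$V_2(X,X)-2tV_2(X,Y)+t^2V_2(Y,Y)\le0\qquad(t_1\le t\le t_2).$$
Hence $a(1-t_i)^2\le\delta(1+t_i)^2$, which gives $t_i\le3$ and $|1-t_i|\le4\sqrt{\delta/a}$. Comparing support functions in the two inclusions gives $|x_1-x_2|\le(t_2-t_1)\rho$. The assertion follows. $\square$

The next result shows that the restriction $n\ge3$ in the later sections is necessary. For the orthant, compare [7].

**Proposition 2.4.** *Every $P\in\mathcal V(2,C)$ is the volume polynomial of a piecewise linear sublinear function with at most $2(m+1)(m+2)$ pieces. If $C$ is rational polyhedral, then $\mathcal V(2,C)$ has a computable semialgebraic description, and (Q1) and (Q2) are decidable for rational data.*

*Proof.* Let $u_0,\dots,u_3$ be $e_1,e_2,-e_1,-e_2$, with indices modulo $4$. Let $p$ have volume polynomial $P$. For $0<t<1$, let $y_i(t)$ be the right derivative of $p((1-t)u_i+tu_{i+1})$. Sublinearity means that each $y_i$ is $C$-increasing and that
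$$y_i(0+)-y_{i-1}(1-)+2p(u_i)\in C. \tag{4}$$

For the support function of a polygon, the jumps of the $y_i$ and the expressions in (4) are the edge lengths divided by the norms of the corresponding normals $(1-t)u_i+tu_{i+1}$. Summation by parts in the usual area formula gives
$$P(\xi)=\sum_i(\xi p(u_i))^2-\frac12\sum_i\int_0^1(\xi y_i(t))^2\,dt. \tag{5}$$
Approximating each $\xi p$, $\xi\in C'$, by support functions of polygons proves (5) in general.

By Carathéodory's theorem, the mean of $(y_i,y_i\otimes y_i)$ is a convex combination of its values at points $t_1<\dots<t_k$ of $(0,1)$, where $k\le(m+1)(m+2)/2$. Replace $y_i$ by the step function with successive values $y_i(t_1),\dots,y_i(t_k)$, taken on intervals whose lengths are the weights of this combination. This preserves monotonicity, the values $p(u_i)$ and the right side of (5). The expressions in (4) can only increase.

The resulting functions depend on a bounded number of real parameters. The last assertion therefore follows from the Tarski–Seidenberg theorem. $\square$

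## 3. A RIGID SUBLINEAR FUNCTION

Fix $n\ge3$ and positive integers $r,\ell$, and put $b=r+1$. The constants in this section depend only on $n,r,\ell$.

Let $w=j_1\dots j_k$ be a word, possibly empty, in the letters $1,\dots,r$. Put $|w|=k$ and $t_w=\sum_i j_ib^{-i}$, and let $\kappa(w)\in\mathbb N^r$ count the occurrences of each letter. The points $t_w\in[0,1)$ are distinct, and $\kappa$ maps onto $\mathbb N^r$. For a real polynomial $q$ in $r$ variables, define
$$\mu_q=\sum_w b^{-|w|}\,q(\kappa(w))\,\delta_{t_w}.$$
This is a finite signed measure, because $r<b$. It is nonnegative exactly when $q\ge0$ on $\mathbb N^r$.

Below, $\alpha$ and $\beta$ range over the multi-indices of degree at most $\ell$, and $\mu_\alpha$ is the measure of the monomial $k^\alpha$. Write
$$(k+e_j)^\alpha=\sum_{\beta\le\alpha}c^j_{\alpha\beta}k^\beta .$$
The coefficients are nonnegative integers, and $c^j_{\alpha\alpha}=1$. Put $T_j(t)=(t+j)/b$. Splitting off the first letter of a word gives
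$$\mu_\alpha=0^\alpha\delta_0+\frac1b\sum_{j=1}^r\sum_{\beta\le\alpha}c^j_{\alpha\beta}\,(T_j)_*\mu_\beta, \tag{6}$$
where $0^\alpha$ equals $1$ for $\alpha=0$ and $0$ otherwise.

**Definition 3.1.** Let $K_1,\dots,K_N$ be the following bodies in $R^n$, where $1\le i\le n$, $1\le j\le r$ and $|\alpha|\le\ell$:
$$I_0=[0,e_1+\dots+e_n],\qquad I_i=[0,e_i],$$
$$J_0=[0,e_1-e_2],\qquad J_j=[0,e_1-be_2-je_3],$$
$$Z_\alpha=\int[0,e_1+te_3]\,d\mu_\alpha(t),\qquad Y_{j\alpha}=\int[0,be_2+(t+j)e_3]\,d\mu_\alpha(t).$$
Put $S=K_1+\dots+K_N$ and $p=(h_{K_1},\dots,h_{K_N})$, and let $P$ be the volume polynomial of $p$.

Define maps from $R^n$ to $R^2$ by
$$\pi_0x=(x_1+x_2,\ x_3),\qquad \pi_jx=(bx_1+x_2,\ jx_1+x_3)\quad(1\le j\le r).$$
By (3), any two bodies $X,X'$ satisfy
$$n!\,V(X,X',J_j,I_4,\dots,I_n)=2V_2(\pi_jX,\pi_jX')\qquad(0\le j\le r). \tag{7}$$
The definitions and (6) give
$$\pi_jZ_\alpha=\pi_jY_{j\alpha},\qquad \pi_0Z_\alpha=\pi_0\Big(0^\alpha I_1+b^{-2}\sum_{j,\beta}c^j_{\alpha\beta}Y_{j\beta}\Big). \tag{8}$$
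Every set in (8) has positive area, since each $\mu_\alpha$ has infinitely many atoms.

**Proposition 3.2.** *All mixed volumes of $K_1,\dots,K_N$ are rational.*

*Proof.* Let $\nu$ be the column of measures consisting of $\delta_0$ followed by the $\mu_\alpha$ in order of degree. From (6) and $\delta_0=(T_0)_*\delta_0$, we get
$$\nu=\sum_{j=0}^rR_j\,(T_j)_*\nu \tag{9}$$
with nonnegative rational matrices $R_j$. Their sum $\bar R$ is triangular with diagonal $1,r/b,\dots,r/b$.

The total masses of the $\mu_\alpha$ are rational, by (6) and induction on $|\alpha|$. By (9), the first moments solve a rational linear system with the invertible matrix $\mathrm{Id}-\bar R/b$. Hence they are rational too.

Each $K_i$ has the form $\int[0,a+te_3]\,d\nu'(t)$, where $a\in\mathbb Z^n$ and $\nu'$ is a component of $\nu$. The determinant of $n$ vectors $a_i+t_ie_3$ is an affine function of $(t_1,\dots,t_n)$ with integer coefficients. By (2), it is enough to fix integers $c_1,\dots,c_n$ and to show that the tensors
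$$F(c)=\int\Big|c+\sum_ic_it_i\Big|\,d\nu(t_1)\otimes\dots\otimes d\nu(t_n),\qquad c\in\mathbb Z,$$
have rational entries.

Put $\gamma=\sum|c_i|$. If $|c|\ge\gamma$, the affine function does not change sign on $[0,1]^n$, so $F(c)$ is rational by the preceding remarks. For every $c$, (9) gives
$$F(c)=\frac1b\sum_{j_1,\dots,j_n}(R_{j_1}\otimes\dots\otimes R_{j_n})\,F\Big(bc+\sum_ic_ij_i\Big).$$
These equations for $|c|<\gamma$ form a finite rational linear system for the remaining values.

Take a solution of the associated homogeneous system, and let $E$ be the entrywise maximum of its absolute values over $|c|<\gamma$. Then $0\le E\le b^{-1}\bar R^{\otimes n}E$. This matrix is nonnegative with spectral radius $1/b$, so iteration gives $E=0$. The system thus has a unique solution, which must be rational. $\square$

We now show that these rational numbers determine the bodies, with a quantitative bound.

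**Theorem 3.3.** *There are $\varepsilon_0\in(0,1]$ and $c_0>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$, and let $L_1,\dots,L_N$ be bodies whose mixed volumes all lie within $\varepsilon$ of the corresponding mixed volumes of $K_1,\dots,K_N$. Then some linear map $G$ with $|\det G|=1$ satisfies*
$$d(GL_i,K_i)\le c_0\,\varepsilon^{1/4}\qquad(1\le i\le N).$$

*Proof.* For a nonnegative combination $X$ of the $K_i$, let $\widetilde X$ be the same combination of the $L_i$. Put $\delta=\sqrt\varepsilon$. Individual bodies will be translated freely.

*Step 1: normalization.* We have $\operatorname{vol}\widetilde S=\operatorname{vol}S+O(\varepsilon)$ and $\operatorname{vol}S\ge1$. By John's theorem, after a volume preserving linear map, $\widetilde S$ has bounded diameter and contains a ball whose radius is bounded below. All $L_i$ then have bounded diameter. By (1), moving them by $O(\delta)$ changes their mixed volumes by $O(\delta)$.

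Let $X$ be one of the segments $I_i,J_j$. Since $V(X,X,S,\dots,S)=0$, monotonicity gives
$$V(\widetilde X,\widetilde X,B,\dots,B)=O(\varepsilon).$$
Let $\eta$ be the Hausdorff distance from $\widetilde X$ to one of its longest chords. Then $\widetilde X$ contains a triangle of area at least $\eta^2/2$. For a triangle, the displayed mixed volume is a fixed positive multiple of its area. Hence $\eta=O(\delta)$. We replace each such $\widetilde X$ by that chord.

*Step 2: the segments and the planes.* The vectors spanning $\widetilde I_1,\dots,\widetilde I_n$ are bounded, and their determinant has absolute value $1+O(\delta)$. The linear map sending them to $e_1,\dots,e_n$ is therefore bounded. After applying it, we have $\widetilde I_i=I_i$ for $i\ge1$, and the mixed volumes of the two families still agree up to $O(\delta)$.

By (2), each coordinate of the vector spanning $\widetilde I_0$ has absolute value $1+O(\delta)$. Changing signs of coordinates only translates $I_1,\dots,I_n$. After such a change, $\widetilde I_0$ is within $O(\delta)$ of $I_0$, and we replace it by $I_0$.

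Write $\widetilde J_j=[0,x]$ and $J_j=[0,v]$. The mixed volumes with $I_0,\dots,I_n$ show that
$$|x_i|=|v_i|+O(\delta),\qquad |x_i-x_k|=|v_i-v_k|+O(\delta).$$
Thus $x_ix_k=v_iv_k+O(\delta)$. Since $v_1=1$, it follows that $x=\pm v+O(\delta)$. We replace $\widetilde J_j$ by $J_j$.

By (3) with $k=1$, the width of $\widetilde Z_\alpha$ along $e_i$ is $O(\delta)$ for $i\ne1,3$. Likewise, the width of $\widetilde Y_{j\alpha}$ along $e_i$ is $O(\delta)$ for $i\neq2,3$. We replace these bodies by their orthogonal projections onto $E_1=\operatorname{span}(e_1,e_3)$ and $E_2=\operatorname{span}(e_2,e_3)$, respectively. Every replacement so far has size $O(\delta)$.

*Step 3: the planar bodies.* Each identity in (8) has the form $\pi_jX=\pi_jX'$, with common area $a>0$. By (7), the three mixed areas of $\pi_j\widetilde X$ and $\pi_j\widetilde X'$ equal $a+O(\delta)$. Lemma 2.3 gives
$$d(\pi_j\widetilde X,\pi_j\widetilde X')=O(\sqrt\delta).$$

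Put $M_j(s,t)=(bs,\,js+t)$ and $U_\alpha=\pi_0\widetilde Z_\alpha$. For $j\ge1$, we have $\pi_j=M_j\pi_0$ on $E_1$ and $\pi_j=\pi_0$ on $E_2$. Consequently,
$$d(\pi_0\widetilde Y_{j\alpha},\,M_jU_\alpha)=O(\sqrt\delta), \tag{10}$$
$$d\Big(U_\alpha,\ 0^\alpha\pi_0I_1+b^{-2}\sum_{j,\beta}c^j_{\alpha\beta}M_jU_\beta\Big)=O(\sqrt\delta). \tag{11}$$
The original bodies satisfy the same relations with no error.

Give $R^2$ the norm $|s|+|t|/r$, and let $d_\alpha$ be the distance $d(U_\alpha,\pi_0Z_\alpha)$ computed in this norm. Then $\|M_j\|\le b+1$, so
$$b^{-2}\sum_{j=1}^r\|M_j\|\le\frac{(b-1)(b+1)}{b^2}=1-b^{-2}.$$
Since $d$ is subadditive under Minkowski addition, (11) yields
$$d_\alpha\le(1-b^{-2})\,d_\alpha+O\Big(\sqrt\delta+\sum_{|\beta|<|\alpha|}d_\beta\Big).$$
By induction, $d_\alpha=O(\sqrt\delta)$. The map $\pi_0$ is an isomorphism on both $E_1$ and $E_2$. Together with (10), this shows that every body lies within $O(\varepsilon^{1/4})$ of its counterpart.

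The product $G$ of the linear maps used has $|\det G|=1+O(\delta)$. Rescaling it to make $|\det G|=1$ adds an error $O(\delta)$. $\square$

## 4. UNDECIDABILITY

We keep the notation of Section 3. For a polynomial $q=\sum q_\alpha k^\alpha$ of degree at most $\ell$, let $\zeta_q\in R^N$ have the entry $q_\alpha$ in the position of $Z_\alpha$ and zeros elsewhere. Put
$$\|q\|=\sum_\alpha|q_\alpha|,\qquad g_q(s)=\int|t-s|\,d\mu_q(t).$$

**Lemma 4.1.** *The following are equivalent:*

i) *$q\ge0$ on $\mathbb N^r$;*

ii) *$\zeta_qp$ is convex;*

iii) *$g_q$ is convex.*

*Proof.* Under i), $\zeta_qp$ is the support function of $\int[0,e_1+te_3]\,d\mu_q(t)$. Next,
$$g_q(s)=\zeta_qp(e_3-se_1)+\zeta_qp(se_1-e_3),$$
so ii) implies iii). Finally, $g_q''=2\mu_q$ in the sense of distributions, so iii) implies i). $\square$

**Proposition 4.2.** *For $\zeta\in R^N$, the form*
$$P_\zeta(\xi,\tau)=P(\xi+\tau\zeta)$$
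*belongs to $\mathcal V(n,N+1)$ if and only if $\zeta p$ is convex.*

*Proof.* If $\zeta p$ is convex, adjoin to $K_1,\dots,K_N$ the body with this support function.

Conversely, let $L_1,\dots,L_N,T$ have volume polynomial $P_\zeta$. Setting $\tau=0$ and applying Theorem 3.3 with $\varepsilon=0$, we may assume that $L_i=K_i$. Choose $\xi$ so that $\xi$ and $\xi+\zeta$ have positive coordinates, and put
$$X=T+\sum_i\xi_iK_i,\qquad Y=\sum_i(\xi_i+\zeta_i)K_i.$$
For $s,t\ge0$, we have
$$\operatorname{vol}(sX+tY)=(s+t)^nP(\xi+\zeta),$$
and $P(\xi+\zeta)>0$. By the equality case of the Brunn–Minkowski inequality [3, Section 7.1], $X$ is a translate of $Y$. Hence $\zeta p-h_T$ is linear. $\square$

We shall use the theorem of Davis, Putnam, Robinson and Matiyasevich [13]. It states that for every recursively enumerable set $H\subseteq\mathbb N$ there is an integer polynomial $Q(s,k_1,\dots,k_r)$ such that $s\in H$ exactly when $Q(s,\cdot)$ has a zero in $\mathbb N^r$. With $q_s=Q(s,\cdot)^2-1$, this reads
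$$q_s\ge0\text{ on }\mathbb N^r\iff s\notin H\qquad(s\in\mathbb N). \tag{12}$$
The number $r$ and a bound $\ell$ for the degree of $q_s$ do not depend on $s$.

**Theorem 4.3.** *Let $n\ge3$. A set $H\subseteq\mathbb N$ is recursively enumerable if and only if there are $m$ and an integer polynomial $W(s;\xi_1,\dots,\xi_m)$, homogeneous of degree $n$ in $\xi$, such that*
$$H=\{s\in\mathbb N: W(s;\cdot)\notin\mathcal V(n,m)\}.$$
*In particular, for every sufficiently large $m$, no algorithm decides whether an integer form belongs to $\mathcal V(n,m)$.*

*Proof.* Let $H$ be recursively enumerable, and take $q_s$ as in (12). By Proposition 3.2, $P(\xi+\tau\zeta_{q_s})$ is a polynomial in $(s,\xi,\tau)$ with rational coefficients. Let $W$ be a positive multiple of it with integer coefficients. Lemma 4.1 and Proposition 4.2 show that $W$ represents $H$.

A nonrecursive $H$ gives the last assertion for $m=N+1$. It passes to larger $m$, because adding unused variables does not affect whether a form is a volume polynomial.

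For the converse, fix $m$. It suffices to enumerate the rational forms outside $\mathcal V(n,m)$. The zero form belongs to this set, and a form with a negative coefficient does not. Any other form can be normalized to take the value $1$ at $(1,\dots,1)$. By John's theorem, a normalized volume polynomial is realized by bodies in $[-n^2,n^2]^n$.

The set $\mathcal W$ of volume polynomials of bodies in this cube is compact, by Blaschke's selection theorem. Polytopes in the cube with vertices in $k^{-1}\mathbb Z^n$ give a computable finite set $\mathcal W_k\subseteq\mathcal W$. By (1), every point of $\mathcal W$ lies within $c/k$ of $\mathcal W_k$, for a fixed integer $c$. A normalized form therefore lies outside $\mathcal V(n,m)$ exactly when its distance from $\mathcal W_k$ exceeds $c/k$ for some $k$. This condition is recursively enumerable. $\square$

**Corollary 4.4.** *For $n\ge3$ and $m\ge n+10$, the set $\mathcal V(n,m)$ is not semialgebraic. It is not definable in any o-minimal expansion of the real field.*

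*Proof.* Take $r=1$ and $\ell=2$, so that $N=n+9$. For real $s\ge0$, the polynomial $(k-s)(k-s-1)$ is nonnegative on $\mathbb N$ exactly when $s\in\mathbb N$. By Lemma 4.1 and Proposition 4.2, the preimage of $\mathcal V(n,m)$ under a polynomial curve on $[0,\infty)$ is $\mathbb N$. $\square$

**Remark 4.5.** One can also keep the form fixed and vary the order. Let $C_\zeta=\{y\in R^N_+:\zeta y\ge0\}$. Its dual is generated by $R^N_+$ and $\zeta$, so Proposition 4.2 shows that $P\in\mathcal V(n,C_\zeta)$ exactly when $\zeta p$ is convex. Thus, for one fixed rational form of degree $n\ge3$, it is undecidable which rational polyhedral ordering cones realize it.

We turn to (Q2), where the quantitative part of Theorem 3.3 is needed.

**Theorem 4.6.** *Let $n\ge3$, and let $m$ be sufficiently large. No algorithm decides, for a homogeneous integer polynomial $F$, whether*
$$F\Big(\big(V(L_{i_1},\dots,L_{i_n})\big)_{1\le i_1\le\dots\le i_n\le m}\Big)\ge0$$
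*for all bodies $L_1,\dots,L_m\subseteq R^n$. The same holds if the bodies are restricted to lattice polytopes, to zonotopes, or to smooth bodies with nonempty interior.*

*Proof.* Fix a nonrecursive, recursively enumerable set $H$, and take $r,\ell$ from (12). It is enough to treat $m=N+3$. Denote the variable bodies by $L_1,\dots,L_N,A_1,A_2,A_3$, and use tildes as in Theorem 3.3.

Define the following polynomials in the mixed volumes of these bodies:
$$\langle X,X'\rangle=n!\,V(X,X',\widetilde I_2,\widetilde I_4,\dots,\widetilde I_n),\qquad \theta_i=\sum_\alpha q_\alpha\langle\widetilde Z_\alpha,A_i\rangle,$$
$$\Delta_q=\theta_1\langle A_2,A_3\rangle+\theta_3\langle A_1,A_2\rangle-\theta_2\langle A_1,A_3\rangle,$$
$$a_i=V(A_i,\widetilde S,\dots,\widetilde S),\qquad a_{ij}=V(A_i,A_j,\widetilde S,\dots,\widetilde S),$$
$$\sigma=a_1a_2a_3+a_1a_{23}+a_2a_{13}+a_3a_{12},$$
$$\Phi=\sum_{i_1,\dots,i_n\le N}\big(V(L_{i_1},\dots,L_{i_n})-V(K_{i_1},\dots,K_{i_n})\big)^2.$$
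We claim that there is an integer $\Lambda$, independent of $q$, such that
$$F_q:=\Delta_q^9+\Lambda\|q\|^9\,\Phi\,\sigma^9$$
is nonnegative for all bodies if and only if $q\ge0$ on $\mathbb N^r$.

Suppose first that $q$ takes a negative value on $\mathbb N^r$. Choose $L_i=K_i$ and $A_i=[0,e_1+s_ie_3]$, with $s_1<s_2<s_3$. Then $\Phi=0$, and (2) gives
$$\Delta_q=(s_3-s_2)g_q(s_1)+(s_2-s_1)g_q(s_3)-(s_3-s_1)g_q(s_2).$$
By Lemma 4.1, this is negative for suitable $s_i$. Hence $F_q<0$, whatever $\Lambda$ is.

Suppose now that $q\ge0$ on $\mathbb N^r$, and let the bodies be arbitrary. Decrease $\varepsilon_0$ so that $Nc_0\varepsilon_0^{1/4}\le1/4$. We distinguish two cases.

i) $\Phi>\varepsilon_0^2$. Each $L_i$ is a summand of $\widetilde S$, so $|\Delta_q|\le(n!)^2\|q\|\sigma$. Hence $F_q\ge0$ provided that $\Lambda\ge(n!)^{18}\varepsilon_0^{-2}$.

ii) $\Phi\le\varepsilon_0^2$. Use Theorem 3.3 with $\varepsilon=\sqrt\Phi$, and apply $G$ to all $N+3$ bodies. No mixed volume changes, and now $d(L_i,K_i)\le c_0\Phi^{1/8}$. Since $S$ contains a unit cube, $\widetilde S$ contains a ball of radius $1/4$. Therefore $\operatorname{diam}A_i=O(a_i)$.

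Replace each $L_i$ by $K_i$, keeping the $A_i$. By (1), this changes $\Delta_q$ by
$$O\big(\|q\|\,\Phi^{1/8}\operatorname{diam}A_1\operatorname{diam}A_2\operatorname{diam}A_3\big)=O\big(\|q\|\,\Phi^{1/8}\sigma\big).$$
After the replacement, (3) gives $\langle X,X'\rangle=2V_2(\pi X,\pi X')$ with $\pi x=(x_1,x_3)$. Moreover, $\theta_i=\langle T,A_i\rangle$, where $T$ is the body with support function $\zeta_qp$. The new value of $\Delta_q$ is thus nonnegative by Lemma 2.2.

The original value consequently satisfies $\Delta_q\ge-c_1\|q\|\Phi^{1/8}\sigma$, with $c_1$ independent of $q$. Since $\Phi^{9/8}\le\Phi$, we get $F_q\ge0$ provided that $\Lambda\ge c_1^9$. This proves the claim.

To make the inequality homogeneous, let $\mathbf V$ be the vector of all mixed volumes, and let $e$ bound the degrees of the $F_q$. The number $\operatorname{vol}\widetilde S$ is a linear form in $\mathbf V$, so
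$$\widehat F_q(\mathbf V)=(\operatorname{vol}\widetilde S)^e\,F_q\Big(\frac{\operatorname{vol}S}{\operatorname{vol}\widetilde S}\,\mathbf V\Big)$$
is a homogeneous polynomial. If $F_q\ge0$ for all bodies, then $\widehat F_q\ge0$ for all bodies, by a common dilation and continuity. Otherwise, $\widehat F_q$ is negative at the counterexample found above.

By Proposition 3.2, $\widehat F_{q_s}$ has rational coefficients. They are computable from $s$ and finitely many fixed rational numbers, and we clear their denominators. By (12), the resulting inequality is valid exactly when $s\notin H$.

Finally, whenever this inequality fails, it fails strictly at a family of zonoids. By continuity and homogeneity, it then fails at a family of lattice zonotopes, and also at a family of smooth bodies with nonempty interior. $\square$

**Corollary 4.7.** *For $n$ and $m$ as in Theorem 4.6, the valid homogeneous integer polynomial inequalities between mixed volumes are not recursively enumerable. Hence no sound, recursively axiomatized theory proves all of them.*

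*Proof.* The invalid inequalities can be enumerated by testing rational polytopes. An enumeration of the valid ones would therefore give a decision procedure. $\square$

## 5. PIECEWISE LINEAR FUNCTIONS

For the orthant, an inequality proved for polytopes extends to all bodies, since each body can be approximated separately. By Proposition 2.4, the same conclusion holds for every ordering cone when $n=2$. We finish by showing that it fails for $n\ge3$, even for linear inequalities.

Call $p$ *piecewise linear* if it is linear on each cone of a finite complete fan of pointed polyhedral cones. The next lemma is the classical pyramid decomposition in vector form. In the language of [15], it places the volume polynomial in the minimal tensor power of $C$. The inequality that follows is modelled on Bell inequalities.

**Lemma 5.1.** *The volume polynomial of a piecewise linear sublinear function $p:R^n\to R^m$ is a finite sum of products $\xi(c_1)\cdots\xi(c_n)$ with $c_1,\dots,c_n\in C$.*

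*Proof.* For $n=1$, it equals $\xi(p(1)+p(-1))$. Let $n>1$. The linear map that agrees with $p$ on a full-dimensional cone of the fan is a subgradient at $0$. Subtracting it only translates the bodies $K_\xi$ with support functions $\xi p$, $\xi\in C'$. We may therefore assume that $p(R^n)\subseteq C$. Then
$$\operatorname{vol}K_\xi=\frac1n\sum_u\xi(p(u))\operatorname{vol}_{n-1}F(K_\xi,u),$$
where $u$ runs over the unit generators of the rays of the fan, and $F(K_\xi,u)$ is the face in direction $u$.

The projection of this face onto $u^\perp$ has support function $\xi p'(u;\cdot)|_{u^\perp}$. Since $p'(u;\cdot)|_{u^\perp}$ is piecewise linear and sublinear, induction on $n$ applies. $\square$

**Theorem 5.2.** *Let $n\ge3$. Let $K,D_1,\dots,D_{2n+1}$ be bodies in $R^n$ such that $K$ is a Minkowski summand of $D_i+D_j+D_k$ whenever $i<j<k$. If all these bodies are polytopes, then*
$$\operatorname{vol}K\le3^n\sum_i\operatorname{vol}D_i. \tag{13}$$
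*There are, however, bodies satisfying the same hypothesis for which $K$ is a ball of positive radius and every $D_i$ has volume zero.*

*Proof.* The hypothesis says that $(h_K,h_{D_1},\dots,h_{D_{2n+1}})$ is sublinear with respect to
$$C=\{(y_0,\dots,y_{2n+1})\in R^{2n+2}_+:\ y_0\le y_i+y_j+y_k\text{ for }1\le i<j<k\}.$$
For $y\in C$, at most two indices $i\ge1$ satisfy $y_i<y_0/3$. Given $n$ vectors of $C$, there is therefore an index $i\ge1$ with $y_0\le3y_i$ for all of them. Applying this to each product in Lemma 5.1 and summing proves (13).

For the second assertion, choose unit vectors $u_1,\dots,u_{2n+1}$, any three of which are linearly independent. Let $D_i$ be the unit ball of $u_i^\perp$. No two-dimensional subspace contains three of the $u_i$. By compactness, there is $\rho>0$ such that
$$\operatorname{dist}(u_i,E)^2+\operatorname{dist}(u_j,E)^2+\operatorname{dist}(u_k,E)^2\ge\rho$$
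for every two-dimensional subspace $E$ and all $i<j<k$.

Let $x\notin Ru_i$, let $v$ be independent of $x$, and put $E=\operatorname{span}(x,v)$. Since $h_{D_i}(x)=|u_i\wedge x|\le|x|$, we have
$$\partial_v^2h_{D_i}(x)=\frac{|u_i\wedge x\wedge v|^2}{|u_i\wedge x|^3}\ge\operatorname{dist}(u_i,E)^2\,\frac{|x\wedge v|^2}{|x|^3}=\operatorname{dist}(u_i,E)^2\,\partial_v^2h_B(x).$$
Hence $h_{D_i}+h_{D_j}+h_{D_k}-\rho h_B$ is convex along every line that misses $Ru_i$, $Ru_j$ and $Ru_k$. Such lines are dense because $n\ge3$, so this function is convex on $R^n$. Thus $K=\rho B$ is a summand of each $D_i+D_j+D_k$. $\square$
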